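# Interpolating ergodic dynamical systems from a finite trajectory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kachaiev, Villa and Rosasco prove guarantees for regularized least squares on one trajectory of a uniformly geometrically ergodic system. They suggest that benign overfitting may extend these guarantees to minimum-norm interpolation. We show that the extension depends on a compactness property of the system. Remove from the Koopman operator the transitions that land exactly on their conditional mean. If the remaining operator is compact from bounded functions to $L^2(\pi)$, then every spiky-smooth kernel with well conditioned spikes gives a consistent interpolant. Otherwise, there is a fixed, bounded, well specified kernel whose interpolant is consistent on independent transitions and has arbitrarily large error on the trajectory. Regularization of order $o(1/T)$ does not prevent this. For additive noise, the criterion reduces to the decay of a characteristic function, and an arbitrarily small atom can violate it.

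## 1 Introduction

When a dynamical system is learned from one trajectory, each state serves as the label of one example and as the input of the next. Kachaiev, Villa and Rosasco (2026), henceforth KVR, show that regularized least squares tolerates this dependence. Their Theorem 3.6 gives the rate $T^{-1/2}$ for well specified, uniformly geometrically ergodic systems, provided $\lambda\gtrsim T^{-1/2}$. They observe that this excludes minimum-norm interpolation, and propose benign overfitting as a possible way to remove the restriction.

We study how far this proposal can go. To isolate the effect of the dynamics, we compare a stationary trajectory with a sample of independent transitions of the same system. The two data sets have the same input law, regression function and noise law.

An interpolant that overfits benignly is typically a smooth function plus narrow spikes. On independent inputs the spikes are nearly orthogonal, and the smooth part is a ridge estimator. Along a trajectory, the spikes at consecutive states may remain correlated. The smooth part then solves a generalized least squares problem, whose normal equations multiply the noise at time $t$ by features of later states. These states depend on that noise, so a bias can persist even under fast mixing. We characterize the systems for which this happens.

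### 1.1 Related work

**Learning from Markov trajectories.** Kachaiev, Brogat-Motte, Villa and Rosasco (2026) obtain faster rates than KVR under spectral gap, source and capacity conditions. Their regularization still satisfies $T\lambda_T\to\infty$.

**Benign overfitting with independent data.** The decomposition into a smooth and a spiky part comes from Bartlett et al. (2020) and Bartlett, Montanari and Rakhlin (2021). The first of these papers also shows that a fixed spectrum can be benign if its tail decays slowly enough, an idea we use in Appendix C. Our class of kernels is modelled on that of Haas et al. (2023). Assuming a well conditioned tail Gram matrix follows Tsigler and Bartlett (2023).

**Interpolation of time series.** The closest work is Nakakita and Imaizumi (2022); see also Carriero, Huber and Pettenuzzo (2026). Nakakita and Imaizumi recover the independent-data rates for short-memory Gaussian linear models, and note that interpolation implicitly decorrelates the data. They assume that the noise is independent of the whole input sequence, which rules out one-step prediction.

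**Feedback bias.** It is known in econometrics that generalized least squares can be biased when errors affect future regressors (Hansen and West, 2002). Mikusheva and Sølvsten (2023) establish a related bias for ordinary least squares with many regressors, though fewer than observations. Our lower bound exploits this kind of feedback. What is new is the necessary and sufficient condition under which kernel interpolation can produce it in a nonlinear system.

### 1.2 Summary of contributions and plan of the paper

- **A lower bound for every system that fails a compactness condition.** We construct a kernel that overfits benignly on independent transitions and has arbitrarily large error on the trajectory (Theorem 3.3).
- **A matching guarantee.** Under the same compactness condition, benign overfitting carries over to the trajectory (Theorem 3.2 and Corollary 3.4).
- **Explicit examples.** We compute the wrong limit of a translation-invariant interpolant. We also give a family of systems on which every strictly positive definite kernel fails.

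Section 2 introduces the condition, Section 3 states the main results, and Section 4 gives the examples. Section 5 concludes. The proofs are in the appendices.

## 2 Stochastic dynamical systems and their noisy part

### 2.1 Ergodicity

Let $(X_t)_{t\ge0}$ be a Markov process on a Borel set $\mathcal X\subseteq\mathbb R$, with transition kernel $P$ and invariant measure $\pi$. We take $X_0\sim\pi$. All our limits are in probability, so they also hold for any initial law absolutely continuous with respect to $\pi$. Set
$$f_\star(x)=\int x'\,P(x,dx'),\qquad \varepsilon_t=X_{t+1}-f_\star(X_t).$$
The total variation norm is the dual of the supremum norm.

**Assumption 2.1.**

1. There are $C_0<\infty$ and $\rho\in(0,1)$ such that $\sup_x\|P^t(x,\cdot)-\pi\|_{\rm TV}\le C_0\rho^t$ for all $t\ge0$.
2. $\sup_x\int|x'|^4P(x,dx')<\infty$.
3. $\mathbb P(X_\ell=X_0)=0$ for every $\ell\ge1$.

The first condition is the ergodicity assumption of KVR, and the second is weaker than their moment assumption. The third makes the inputs distinct, so that they can be interpolated. Together with the first, it implies that $\pi$ has no atoms. Section 4.2 considers repeated states.

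### 2.2 The noisy part of the Koopman operator

**Definition 2.2.** For bounded measurable $g$, let
$$A_\circ g(x)=\int_{\{x'\ne f_\star(x)\}}g(x')\,P(x,dx').$$
We say that $A_\circ$ is *compact* if $\{A_\circ g:\|g\|_\infty\le1\}$ is relatively compact in $L^2(\pi)$.

When the noise is almost surely nonzero, $A_\circ$ is the Koopman operator. It is always dominated by $P$, so it is a contraction on $L^2(\pi)$.

**Proposition 2.3.** Let Assumption 2.1 hold.

(a) If $P(x,\cdot)\ll\pi$ for $\pi$-almost every $x$, then $A_\circ$ is compact.

(b) Suppose that $X_{t+1}=F(X_t)+N_t$, where the $N_t$ are centered and i.i.d., and that $F(X_0)$ has a Lebesgue density. Then $A_\circ$ is compact if and only if
$$\mathbb E\big[e^{i\xi N_0}\mathbf 1\{N_0\ne0\}\big]\to0\qquad\text{as }|\xi|\to\infty .$$

**Example 2.4 (Bounded drift with contaminated noise).** Let $F=\tanh$, and give the noise the law $(1-q)\mathcal N(0,1)+q\nu$, with $0\le q<1$. Here $\nu$ is either the law of a random sign or the centered middle-thirds Cantor law.

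The Gaussian component gives a minorization on the whole space, and hence uniform geometric ergodicity. Each step multiplies the singular mass of a law by at most $q$, so $X_0$ and $F(X_0)$ have densities. The event $X_\ell=X_0$ is null unless all $\ell$ noises are signs. In that case $X_0$ is a fixed point of one of $2^\ell$ maps that strictly decrease distances, which is again a null event.

Thus Proposition 2.3 applies. The operator $A_\circ$ is compact for $q=0$ and is not compact for any $q>0$.

## 3 Interpolating dynamical systems with scalar-valued states

### 3.1 Setting

We observe $(x_t,y_t)$, $0\le t<T$, in one of two data models:

- **Trajectory:** $(x_t,y_t)=(X_t,X_{t+1})$.
- **Independent transitions:** the pairs are i.i.d. with law $\pi(dx)P(x,dy)$.

In both models, $\varepsilon_t=y_t-f_\star(x_t)$. The error is $\mathcal E(f)=\|f-f_\star\|_\pi^2$. An estimator is *consistent* if its error tends to zero in probability.

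### 3.2 Least squares estimator

All kernels are bounded and have measurable feature maps into separable Hilbert spaces. For a kernel $k$ with reproducing kernel Hilbert space $\mathcal H$, let
$$\widehat f_\lambda=\operatorname*{arg\,min}_{f\in\mathcal H}\ \frac1T\sum_{t<T}(y_t-f(x_t))^2+\lambda\|f\|_{\mathcal H}^2,\qquad \widehat f_0=\lim_{\lambda\downarrow0}\widehat f_\lambda .$$
When the Gram matrix is invertible, $\widehat f_0$ is the minimum-norm interpolant. We write $\|\kappa\|_2$ for the norm of $\kappa$ in $L^2(\pi\otimes\pi)$.

**Definition 3.1 (Spiky-smooth kernels).** Consider kernels
$$k_T=\bar k_T+\gamma_T\kappa_T,\qquad \gamma_T>0,$$
indexed by an infinite set of sample sizes. Let $\bar{\mathcal H}$ and $\Sigma$ be the Hilbert space and the covariance operator of $\bar k_T$. Set $\bar\lambda=\gamma_T/T$ and $\mathcal N_T=\operatorname{Tr}[\Sigma(\Sigma+\bar\lambda)^{-1}]$. The sequence is *spiky-smooth* if:

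- **(S1)** $a\le\kappa_T(x,x)\le1$ for a constant $a>0$, and $T\|\kappa_T\|_2\to0$.
- **(S2)** $\inf_{f\in\bar{\mathcal H}}\{\|f-f_\star\|_\pi^2+\bar\lambda\|f\|_{\bar{\mathcal H}}^2\}\to0$, and $\mathcal N_T=o(T)$.
- **(S3)** For every $\theta\in(0,1]$, the empirical covariance $\widehat\Sigma$ of $\lceil\theta T\rceil$ independent draws from $\pi$ satisfies $\Sigma\preceq2(\widehat\Sigma+\bar\lambda)$ with probability tending to one.

The spikes are *well conditioned* if, for some $b>0$, the matrix $(\kappa_T(X_s,X_t))_{s,t<T}$ dominates $bI$ with probability tending to one.

Conditions (S2) and (S3) are standard conditions for ridge regression on independent data. For example, they hold for a fixed kernel $\bar k$ whose space is dense in $L^2(\pi)$, when $\bar\lambda\to0$ and $\bar\lambda\sqrt T\to\infty$. Sufficiently narrow Laplace kernels satisfy (S1).

### 3.3 Learning guarantees and their limits

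**Theorem 3.2 (Benign overfitting).** Let Assumption 2.1 hold, and let $(k_T)$ be spiky-smooth.

(a) On independent transitions, $\widehat f_0$ is consistent.

(b) If $A_\circ$ is compact and the spikes are well conditioned, then $\widehat f_0$ is consistent on the trajectory.

(c) Both hypotheses of (b) hold if $P(x,dy)=p(x,y)\pi(dy)$ with $p\in L^2(\pi\otimes\pi)$.

Part (c) covers the bounded drift $F$ with $\mathcal N(0,\sigma^2)$ noise considered by KVR. Indeed, Jensen's inequality gives $\|p\|_2^2\le\exp(4\|F\|_\infty^2/\sigma^2)$.

Our main result shows that compactness cannot be dropped for any system.

**Theorem 3.3 (Lower bound).** Let Assumption 2.1 hold, and suppose that $A_\circ$ is not compact. Let $M>0$, and let $\Lambda_T\ge0$ satisfy $T\Lambda_T\to0$. There is a bounded, strictly positive definite kernel $k$, independent of $T$, such that $\|f_\star\|_{\mathcal H}\le1$ and, for every sequence $0\le\lambda_T\le\Lambda_T$,
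$$\begin{aligned}
&\mathcal E(\widehat f_{\lambda_T})\to0\ \text{ in probability}&&\text{on independent transitions},\\
&\mathbb P\{\mathcal E(\widehat f_{\lambda_T})>M\}\to1&&\text{on the trajectory}.
\end{aligned}$$
The kernel is continuous if $f_\star$ is. Along an infinite set of sample sizes, it is spiky-smooth with well conditioned spikes.

Combining the two theorems gives an exact criterion.

**Corollary 3.4 (Dichotomy).** Under Assumption 2.1, the following are equivalent:

1. $A_\circ$ is compact.
2. For every spiky-smooth sequence with well conditioned spikes, the minimum-norm interpolant is consistent on the trajectory.

Consider Example 2.4 with $q>0$ and the kernel of Theorem 3.3. All hypotheses of KVR's Theorem 3.6 hold except the lower bound on $\lambda$, and the model overfits benignly on independent data. Yet the error on the trajectory exceeds the prescribed constant $M$. Hence benign overfitting on independent data does not justify lowering their threshold to zero, or to any sequence of order $o(1/T)$. Since $q$ is arbitrary, this can occur for transition kernels arbitrarily close, in total variation, to one covered by Theorem 3.2(c).

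## 4 Two explicit examples

### 4.1 A translation-invariant kernel

Fix $q\in(0,1)$ and let $\mathcal X=[-1,1)$. From $x<0$, the system moves to $x+1$ with probability $q$. In all other cases it draws a fresh uniform state. Thus, for $u\in[0,1)$, we have $f_\star(u-1)=qu$ and $f_\star(u)=0$.

**Proposition 4.1.** Let $|c|<1$, $N=2T^3$, and
$$k_T(x,y)=e^{-(x-y)^2}+\frac{T^{3/4}}N\sum_{n=1}^N\big(1+c(-1)^n\big)\cos\big(\pi n(x-y)\big),$$
where $\pi$ inside the cosine is the usual constant. On independent transitions, $\widehat f_0$ is consistent. On the trajectory, $\|\widehat f_0-f_\infty\|_\pi\to0$ in probability, where, for $u\in[0,1)$,
$$f_\infty(u-1)=\frac{q(1+q)\,u}{1+q-c^2(1-q)},\qquad f_\infty(u)=-\frac{cq(1-q)\,u}{1+q-c^2(1-q)}.$$

For $c\ne0$, the interpolant finds a drift on $[0,1)$, where the next state is independent of the present one. As $c\uparrow1$, this drift tends to $-(1-q)u/2$, however small $q$ is.

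### 4.2 Systems that repeat states

When states repeat, the obstruction applies to all strictly positive definite kernels. For $r\in(0,1)$, let
$$P_r(x,\cdot)=r\delta_x+(1-r)\,\mathrm{Unif}[-1,1].$$
This system is reversible and uniformly geometrically ergodic, with $f_\star(x)=rx$.

**Proposition 4.2.** For every strictly positive definite kernel on $[-1,1]$, the estimator $\widehat f_0$ is consistent on the trajectory for at most two values of $r$. In contrast, one continuous, strictly positive definite kernel makes $\widehat f_0$ consistent on independent transitions for every $r$.

## 5 Conclusions

For well conditioned spiky-smooth kernels, benign overfitting extends from independent transitions to a trajectory exactly when the noisy part of the Koopman operator is compact. Uniform geometric ergodicity does not imply this property.

Several questions remain. Condition (S1) asks for narrower spikes than the effective rank conditions of Bartlett et al. (2020), and we have not treated wider or ill conditioned spikes. We also have not studied rates, or regularization between the orders $1/T$ and $T^{-1/2}$.

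## References

- Asmussen, S., Glynn, P. W., and Thorisson, H. (1992). Stationarity detection in the initial transient problem. *ACM TOMACS*, 2.
- Bartlett, P. L., Long, P. M., Lugosi, G., and Tsigler, A. (2020). Benign overfitting in linear regression. *PNAS*, 117.
- Bartlett, P. L., Montanari, A., and Rakhlin, A. (2021). Deep learning: a statistical viewpoint. *Acta Numerica*, 30.
- Carriero, A., Huber, F., and Pettenuzzo, D. (2026). Double descent and benign overfitting in macroeconomic forecasting. arXiv:2605.15358.
- Haas, M., Holzmüller, D., von Luxburg, U., and Steinwart, I. (2023). Mind the spikes: benign overfitting of kernels and neural networks in fixed dimension. *NeurIPS*.
- Hansen, B. E., and West, K. D. (2002). Generalized method of moments and macroeconomics. *J. Bus. Econ. Stat.*, 20.
- Kachaiev, O., Brogat-Motte, L., Villa, S., and Rosasco, L. (2026). Markov chain convergence in kernel-induced geometry. arXiv:2610.13916.
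- Kachaiev, O., Villa, S., and Rosasco, L. (2026). Learning ergodic dynamical systems from a finite trajectory. arXiv:2607.22399.
- Meyn, S., and Tweedie, R. L. (2009). *Markov Chains and Stochastic Stability*, 2nd ed. Cambridge University Press.
- Mikusheva, A., and Sølvsten, M. (2023). Linear regression with weak exogeneity. arXiv:2308.08958.
- Mourtada, J., and Rosasco, L. (2022). An elementary analysis of ridge regression with random design. *C. R. Math.*, 360.
- Nakakita, S., and Imaizumi, M. (2022). Benign overfitting in time series linear models with over-parameterization. arXiv:2204.08369.
- Tsigler, A., and Bartlett, P. L. (2023). Benign overfitting in ridge regression. *JMLR*, 24.

## A Useful facts about Markov processes

We identify a function with its vector of values at $x_0,\dots,x_{T-1}$. We write $\langle u,v\rangle_T=T^{-1}\sum_tu_tv_t$, with norm $\|\cdot\|_T$. For a matrix $H$, the matrix $H^{\le L}$ keeps the entries with $|s-t|\le L$, and $H^{>L}=H-H^{\le L}$. The constant $C$ may change from line to line and never depends on $T$.

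### A.1 Mixing estimates

Let $\Pi g=\int g\,d\pi$. Interpolation between $L^1(\pi)$ and $L^\infty(\pi)$ gives
$$\|P^\ell-\Pi\|_{L^2(\pi)\to L^2(\pi)}\le C\rho^{\ell/2}.\tag{1}$$
For a kernel with $|\kappa|\le1$, conditioning on the earlier state gives
$$\mathbb E\kappa(X_s,X_t)^4\le\mathbb E\kappa(X_s,X_t)^2\le\|\kappa\|_2^2+C_0\rho^{|s-t|}.\tag{2}$$

**Lemma A.1.** Fix $L\ge0$.

(a) Let $Z_t=F(X_{t-L},\dots,X_{t+L+1})$ be Hilbert-space valued. A sum of $n$ consecutive terms satisfies $\mathbb E\|\sum(Z_t-\mathbb EZ_t)\|^2\le C_L\,n\,\mathbb E\|Z_t\|^2$, where $C_L$ does not depend on $F$.

(b) Suppose that $|\kappa_T|\le1$ and $T\|\kappa_T\|_2\to0$. Let $H$ and $w$ be random, with $|H_{st}|\le|\kappa_T(X_s,X_t)|$ and $\mathbb Ew_t^4\le1$. Then
$$\limsup_T\ \mathbb E\|H^{>L}w\|_T\le C\rho^{L/4},$$
where $C$ depends only on $C_0$ and $\rho$.

*Proof.* For (a), the Markov property and (1) bound the covariance at lag $j>2L+1$ by $C\rho^{(j-2L-1)/2}\mathbb E\|Z_t\|^2$. Cauchy–Schwarz bounds the other covariances.

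For (b), the entries with $|s-t|>\log^2T$ form a matrix whose expected squared Frobenius norm tends to zero, by (2). By the Minkowski and Hölder inequalities, the remaining entries contribute to each coordinate of $H^{>L}w$ a term with $L^2$ norm at most
$$2\sum_{L<\ell\le\log^2T}\big(\|\kappa_T\|_2^{1/2}+C\rho^{\ell/4}\big)\le o(1)+C\rho^{L/4}.\qquad\square$$

The next fact is classical; see Asmussen, Glynn and Thorisson (1992).

**Lemma A.2.** On an extended probability space, there are times $\tau_1<\tau_2<\cdots$ and a constant $\theta\in(0,1]$ such that the $X_{\tau_i}$ are i.i.d. with law $\pi$, and $\mathbb P(\tau_{\lceil\theta T\rceil}<T)\to1$.

*Proof.* Uniform ergodicity gives $P^m(x,\cdot)=\beta\nu+(1-\beta)Q(x,\cdot)$ for an integer $m$, a number $\beta\in(0,1)$, a probability measure $\nu$ and a transition kernel $Q$ (Meyn and Tweedie, 2009, Theorem 16.0.2). Generate $(X_{nm})_n$ with independent coins that select $\nu$ with probability $\beta$.

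The tours between consecutive selections are i.i.d. The last state of a tour has law $\sum_{n\ge0}\beta(1-\beta)^n\nu Q^n$. Iterating $\pi=\beta\nu+(1-\beta)\pi Q$ shows that this law is $\pi$. The law of large numbers gives the claim with $\theta=\beta/(2m)$. $\square$

### A.2 Consequences of compactness and of its failure

**Lemma A.3.** Suppose that $A_\circ$ is compact, $\kappa_T(x,x)\le1$ and $\|\kappa_T\|_2\to0$. For fixed $0\le j<\ell$,
$$\mathbb E\big[\kappa_T(X_0,X_\ell)^2\,\mathbf 1\{\varepsilon_j\ne0\}\big]\to0.$$

*Proof.* The operator $B=P^jA_\circ P^{\ell-1-j}$ is a contraction on $L^2(\pi)$ and is compact in the sense of Definition 2.2. Given $K>0$, there is therefore an orthogonal projection $V$, of finite rank $r$, such that $\|(I-V)Bg\|_\pi\le K^{-2}\|g\|_\infty$ for all bounded $g$.

Since $\kappa_T^2$ is a kernel, we can write $\kappa_T(x,y)^2=\sum_nz_n(x)z_n(y)$ with $\sum_nz_n(x)^2\le1$. The expectation in the statement equals $\sum_n\langle z_n,Bz_n\rangle_\pi$.

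Let $Z=\sum_{n\le n_0}\sigma_nz_n$, with independent random signs $\sigma_n$, and let $Z'=Z\mathbf 1\{|Z|\le K\}$. As $\mathbb EZ(x)^4\le3$, we have
$$\mathbb E\|Z\|_\pi^2\le1,\qquad \mathbb E\|Z-Z'\|_\pi^2\le\frac3{K^2},\qquad\mathbb E\|VZ\|_\pi^2\le r\|\kappa_T^2\|_2\le r\|\kappa_T\|_2.$$
Splitting $BZ=B(Z-Z')+(I-V)BZ'+VBZ'$ gives
$$\sum_{n\le n_0}\langle z_n,Bz_n\rangle_\pi=\mathbb E\langle Z,BZ\rangle_\pi\le\frac{\sqrt3+1}K+\sqrt{r\|\kappa_T\|_2}.$$
Let $n_0$, then $T$, then $K$ tend to infinity. $\square$

Call a sequence of functions *oscillating* if it is uniformly bounded and converges weakly to zero in $L^2(\pi)$. Let $\mathcal C$ be the set of finite signed measures $m$ on $\mathcal X^2$ such that $m(f_j\otimes g_j)\to0$ for all oscillating sequences $(f_j)$ and $(g_j)$.

**Lemma A.4.** The set $\mathcal C$ is a linear space, closed in total variation. If $m\in\mathcal C$, then every finite signed measure $m'\ll|m|$ belongs to $\mathcal C$. If $A_\circ$ is not compact, then
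$$m_\circ:=\mathbb P\big((X_0,X_1)\in\cdot\,,\ \varepsilon_0\ne0\big)\notin\mathcal C.$$

*Proof.* The first claim is immediate. Multiplication by an indicator preserves oscillating sequences, so $\mathcal C$ is stable under restriction to rectangles. Linear combinations of indicators of rectangles are dense in $L^1(|m|)$, which proves the second claim.

If $A_\circ$ is not compact, choose uniformly bounded $g_j$ such that $(A_\circ g_j)$ has no convergent subsequence. Pass to a weakly convergent subsequence of $(g_j)$ and subtract its limit. Then $(g_j)$ and $f_j=A_\circ g_j$ are oscillating, while $m_\circ(f_j\otimes g_j)=\|A_\circ g_j\|_\pi^2\not\to0$. $\square$

## B Learning guarantees: proofs

### B.1 Reduction to generalized least squares

Let $k=\bar k+\gamma\kappa$, let $\bar K$ be the Gram matrix of $\bar k$, and set $\bar\lambda=\gamma/T$. Let $\Gamma\succ0$ be the Gram matrix of $\kappa$ plus a nonnegative diagonal matrix. The diagonal matrix accounts for regularization and is zero for interpolation.

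With $\alpha=(\bar K+\gamma\Gamma)^{-1}y$, the estimator is $\bar f+\check f$, where
$$\bar f=\sum_t\alpha_t\bar k(x_t,\cdot),\qquad\check f=\gamma\sum_t\alpha_t\kappa(x_t,\cdot).$$
Since $y-\bar f=\gamma\Gamma\alpha$ on the sample,
$$\langle h,\Gamma^{-1}(y-\bar f)\rangle_T=\bar\lambda\langle h,\bar f\rangle_{\bar{\mathcal H}}\qquad\text{for all }h\in\bar{\mathcal H}.\tag{3}$$
Thus $\bar f$ minimizes $\langle y-f,\Gamma^{-1}(y-f)\rangle_T+\bar\lambda\|f\|_{\bar{\mathcal H}}^2$. Comparison with $f=0$ gives
$$\bar\lambda\|\bar f\|_{\bar{\mathcal H}}^2\le\langle y,\Gamma^{-1}y\rangle_T,\qquad
\|\check f\|_\pi^2\le\|\kappa\|_2\,\gamma^2\alpha^\top\Gamma\alpha\le T\|\kappa\|_2\,\langle y,\Gamma^{-1}y\rangle_T.\tag{4}$$
Here we used that the integral operator of $\kappa$ has norm at most $\|\kappa\|_2$.

Finally, put $\|h\|_{\bar\lambda}^2=\|h\|_\pi^2+\bar\lambda\|h\|_{\bar{\mathcal H}}^2$ and $\Psi(x)=(\Sigma+\bar\lambda)^{-1/2}\bar k(x,\cdot)$. Then
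$$h(x)=\langle(\Sigma+\bar\lambda)^{1/2}h,\Psi(x)\rangle,\qquad\|(\Sigma+\bar\lambda)^{1/2}h\|=\|h\|_{\bar\lambda},\qquad\int\|\Psi\|^2d\pi=\mathcal N_T.\tag{5}$$

**Lemma B.1.** Consider either data model. Suppose that (S1)–(S3) hold with a bounded function $f_\infty$ in place of $f_\star$. Suppose also that $\Gamma\succeq bI$ with probability tending to one, for some $b>0$. If there are random vectors $v$ such that
$$\|\Gamma v-(y-f_\infty)\|_T=o_P(1),\qquad\Big\|\frac1T\sum_tv_t\Psi(x_t)\Big\|=o_P(1),\tag{6}$$
then $\|\widehat f_0-f_\infty\|_\pi=o_P(1)$.

*Proof.* Let $Q(h)=\langle h,\Gamma^{-1}h\rangle_T+\bar\lambda\|h\|_{\bar{\mathcal H}}^2$. Let $J$ consist of the first $\lceil\theta T\rceil$ times in Lemma A.2. For independent transitions, take all times and $\theta=1$. By (S1), $\Gamma_{JJ}\preceq2I$ with probability tending to one. In that case,
$$h^\top\Gamma^{-1}h=\max_w\,(2w^\top h-w^\top\Gamma w)\ge h_J^\top\Gamma_{JJ}^{-1}h_J\ge\frac12\sum_{t\in J}h(x_t)^2.$$
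By (S3), with probability tending to one, $\|h\|_{\bar\lambda}^2\le(4/\theta)Q(h)$ for all $h\in\bar{\mathcal H}$.

Choose a deterministic $p\in\bar{\mathcal H}$ with $\|p-f_\infty\|_\pi^2+\bar\lambda\|p\|_{\bar{\mathcal H}}^2\to0$. Then $\|p-f_\infty\|_T=o_P(1)$. Taking $h=\bar f-p$ in (3), and using (5) and (6), we obtain
$$Q(h)=\langle h,v\rangle_T+\langle h,\Gamma^{-1}(y-p-\Gamma v)\rangle_T-\bar\lambda\langle h,p\rangle_{\bar{\mathcal H}}\le o_P(1)\sqrt{Q(h)}.$$
Hence $\|h\|_\pi=o_P(1)$. By (4) and (S1), also $\|\check f\|_\pi=o_P(1)$. $\square$

### B.2 Proof of Theorem 3.2

**Part (a).** By (S1), the off-diagonal part of $\Gamma$ has Frobenius norm $o_P(1)$. Take $v_t=\varepsilon_t/\kappa_T(x_t,x_t)$. The vectors $v_t\Psi(x_t)$ are independent and centered, with second moment at most $C\mathcal N_T=o(T)$. Lemma B.1 applies with $f_\infty=f_\star$.

**Part (b).** Divide the times into *runs* by cutting between $t$ and $t+1$ whenever $\varepsilon_t\ne0$. Within a run, $\varepsilon$ can be nonzero only at the last time. Let $\Gamma^\circ$ keep the entries of $\Gamma$ that join different runs.

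Let $I_t$ be the part of the run of $t$ up to and including time $t$. If $\Gamma_{I_tI_t}\succeq bI$, let $u^{(t)}$ be the last column of $\Gamma_{I_tI_t}^{-1}$, extended by zero. Otherwise let $u^{(t)}=0$. Both $I_t$ and $u^{(t)}$ are determined by $X_0,\dots,X_t$, and the Euclidean norm of $u^{(t)}$ is at most $1/b$. Define
$$v=\sum_{t<T}\varepsilon_tu^{(t)}.$$
On the event $\Gamma\succeq bI$, we have $(\Gamma-\Gamma^\circ)v=\varepsilon$.

Let $\xi_s$ be the absolute value of the first nonzero $\varepsilon_t$ with $t\ge s$. Then $|v_s|\le\xi_s/b$. Starting from $x$, a sequence of $j$ noiseless steps ends at a single determined point. Since $\pi$ has no atoms, this has probability at most $C_0\rho^j$. Therefore
$$\mathbb E[\xi_s^4\mid X_0,\dots,X_s]\le\sum_{j\ge0}C_0\rho^j\,\sup_x\mathbb E[\varepsilon_0^4\mid X_0=x]\le C.\tag{7}$$

For fixed $L$, Lemma A.3 shows that the entries of $(\Gamma^\circ)^{\le L}$ tend to zero in $L^4$, uniformly in their position. By Hölder's inequality and (7), $\mathbb E\|(\Gamma^\circ)^{\le L}v\|_T\to0$. Applying Lemma A.1(b) to the other entries and letting $L\to\infty$ gives $\|\Gamma^\circ v\|_T=o_P(1)$. This is the first condition in (6).

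For the second condition, note that
$$\sum_sv_s\Psi(X_s)=\sum_t\varepsilon_t\sum_{s\in I_t}u_s^{(t)}\Psi(X_s)$$
is a sum of martingale differences. By Cauchy–Schwarz and (7), its second moment is at most
$$b^{-2}\,\mathbb E\sum_t\varepsilon_t^2\sum_{s\in I_t}\|\Psi(X_s)\|^2\le b^{-2}\sum_s\mathbb E\big[\xi_s^2\|\Psi(X_s)\|^2\big]\le CT\mathcal N_T=o(T^2).$$
Lemma B.1 now gives consistency.

**Part (c).** The operator $A_\circ$ has a square-integrable kernel, so it is compact. Let $p_\ell$ be the density of $P^\ell$. Since $P^\ell-\Pi=P(P^{\ell-1}-\Pi)$, inequality (1) gives $\|p_\ell-1\|_2\le C\rho^{\ell/2}$. Hence
$$\sum_{s\ne t}\mathbb E\kappa_T(X_s,X_t)^2\le T^2\|\kappa_T\|_2^2+CT\|\kappa_T\|_2\to0.$$
Thus $\Gamma\succeq(a/2)I$ with probability tending to one. $\square$

## C Proof of the lower bound

We prove Theorem 3.3 in four steps.

### C.1 Oscillating functions that detect the noise

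For $\ell\ge1$, define a signed measure on $\mathcal X^2$ by $m_\ell(F)=\mathbb E[\varepsilon_0F(X_0,X_\ell)]$. Since $\mathbb E[\varepsilon_0\mid X_0]=0$, we may subtract $\int F(X_0,y)\pi(dy)$ from $F(X_0,X_\ell)$. Conditioning on $(X_0,X_1)$ then gives $\|m_\ell\|_{\rm TV}\le C_0\rho^{\ell-1}\mathbb E|\varepsilon_0|$. Thus
$$m=\sum_{\ell\ge1}m_\ell$$
is a finite signed measure. The marginals of $|m|$ are absolutely continuous with respect to $\pi$. By Assumption 2.1(3), $|m|$ gives no mass to the diagonal.

We claim that $m\notin\mathcal C$. Since $m_\circ\ll|m_1|$, Lemma A.4 gives $m_1\notin\mathcal C$. By the Markov property and telescoping,
$$m_1(f\otimes g)=m\big(f\otimes(g-Pg)\big).$$
The operator $I-P$ preserves oscillating sequences, so the claim follows.

The complement of the diagonal is a countable disjoint union of dyadic squares $I\times I'$ whose sides have disjoint closures. By Lemma A.4, the restriction of $m$ to one of them is not in $\mathcal C$. After rescaling, taking a subsequence and changing signs, we obtain oscillating sequences supported on $I$ and $I'$, bounded by one, with $m(f_j\otimes g_j)$ bounded below by a positive constant.

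Approximate these functions in $L^2(\pi)$, with errors tending to zero, by continuous functions bounded by one and supported in two fixed separated neighborhoods of $I$ and $I'$. This changes $m(f_j\otimes g_j)$ by $o(1)$. Discarding finitely many terms, we obtain $c_0>0$, a continuous function $\chi:\mathbb R\to[0,1]$, and continuous oscillating sequences such that
$$m(f_j\otimes g_j)\ge c_0,\qquad\chi=0\text{ on }\operatorname{supp}f_j,\qquad\chi=1\text{ on }\operatorname{supp}g_j.\tag{8}$$

Set $h_j=f_j+g_j$, so that $|h_j|\le1$. Passing to a further subsequence, we may assume that $|\langle h_i,h_j\rangle_\pi|\le1/j$ for $i<j$.

### C.2 The kernel

Define the continuous finite-rank kernels
$$G_N=\frac1N\sum_{j=1}^Nh_j\otimes h_j,\qquad S_N(x,y)=\frac1N\sum_{n=1}^N\cos\big(n(\arctan x-\arctan y)\big).$$
Both are bounded by one, and $\|G_N\|_2^2\le3/N$. Moreover, $S_N(x,x)=1$, and $S_N(x,y)\to0$ whenever $x\ne y$.

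Let $\eta\in(0,1]$ and $R\ge1$. They will be fixed in Section C.4, in terms of $M$, $c_0$ and the system only. Put
$$d=\sqrt{1+(R^2-1)\chi},\qquad\psi=R\chi/d,\qquad f^0=f_\star/d.$$
Since $d^2\ge R^2\chi$, we have
$$1\le d\le R,\qquad0\le\psi\le1,\qquad\psi/d\le1/R.\tag{9}$$
With $b_j=j^{-5/4}$, define
$$k^0=f^0\otimes f^0+\psi\otimes\psi+\sum_{j\ge1}b_j\,(S_{N_j}+\eta G_{N_j}),\qquad k(x,y)=d(x)d(y)\,k^0(x,y).$$
Write $k^0_{\le i}$ and $k_{\le i}$ for the kernels with the sum restricted to $j\le i$.

We choose increasing sequences $(N_i)$ and $(T_i)$ in the order $N_1=1,T_1,N_2,T_2,\dots$, as follows.

- Take $T_i$ so large that $\operatorname{rank}k^0_{\le i}\le b_iT_i$, and $T\Lambda_T\le b_i$ for all $T\ge T_i$. Require also that, for each $n\ge T_i/i$, the empirical covariance of $k_{\le i}$ on $n$ independent draws from $\pi$ dominates half the covariance with probability at least $1-1/i$. The finite-dimensional law of large numbers makes this possible.
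- Take $N=N_{i+1}$ so large that $\|G_N\|_2$, $\|S_N\|_2$ and $\max_{1\le\ell\le T_i}\|S_N(X_0,X_\ell)\|_{L^2}$ are at most $T_i^{-3}$. Dominated convergence and Assumption 2.1(3) make this possible.

The kernel $k$ is bounded, and it is continuous if $f_\star$ is. It dominates $f_\star\otimes f_\star$, so $\|f_\star\|_{\mathcal H}\le1$. It is strictly positive definite because the Gram matrix of $S_N$ on distinct points tends to the identity.

At $T=T_i$, take $k_{\le i}$ as the smooth part and $\gamma_T=2R^2\sum_{j>i}b_j$. The choices above give (S1)–(S3) with $a=1/(2R^2)$. They also show that the spikes are well conditioned, with $b=a/2$. This proves the last assertion of the theorem.

For the two limits we use a different splitting, valid for all $T_i\le T<T_{i+1}$:
$$k^0=\bar k+\gamma(S+\eta G),\qquad\bar k=k^0_{\le i+1},\qquad\gamma=\sum_{j\ge i+2}b_j\asymp i^{-1/4}.$$
Here $S$ and $G$ are convex combinations of the $S_{N_j}$ and $G_{N_j}$ with $j\ge i+2$. Consequently,
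$$\max\Big\{\|S\|_2,\ \|G\|_2,\ \max_{1\le\ell\le T}\|S(X_0,X_\ell)\|_{L^2}\Big\}\le T^{-3}.\tag{10}$$
The integral operator of $\bar k$ is the sum of a positive operator of rank at most $b_iT$ and a positive operator of trace at most $2b_{i+1}$. With $\bar\lambda=\gamma/T$, Weyl's inequality gives
$$\frac{\mathcal N_T}T\le b_i+\frac{2b_{i+1}}\gamma=O(1/i).\tag{11}$$
Also $\gamma T\to\infty$, $\bar\lambda\to0$ and $T\lambda_T/\gamma=O(1/i)$. Both $f^0$ and $\psi$ have norm at most one in $\bar{\mathcal H}$.

Put $y_t^0=y_t/d(x_t)$ and $\varepsilon_t^0=\varepsilon_t/d(x_t)$. Factoring $d$ out of the Gram matrix shows that $\widehat f_{\lambda_T}=d\,(\bar f+\check f)$. Here $\bar f$ and $\check f$ are defined as in Section B.1, for the kernel $k^0$, the labels $y^0$, and
$$\Gamma_{st}=S(x_s,x_t)+\eta G(x_s,x_t)+\frac{T\lambda_T}{\gamma\,d(x_t)^2}\mathbf 1\{s=t\}.$$
In both data models, (10) gives $\Gamma\succeq I/2$ with probability tending to one. By (4),
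$$\|\check f\|_\pi=o_P(1),\qquad\bar\lambda\|\bar f\|_{\bar{\mathcal H}}^2=O_P(1).\tag{12}$$

### C.3 Independent transitions

We use the following consequence of Mourtada and Rosasco (2022, Theorem 1). Consider $T$ i.i.d. observations with finite-dimensional features bounded by $B$ and with covariance $\Sigma$. Suppose that the regression function is linear, with parameter $w_\star$, and that the conditional variance is at most $\sigma^2$. Then ridge regression with parameter $\bar\lambda$ has expected excess risk at most
$$\Big(1+\frac{B^2}{\bar\lambda T}\Big)^2\bar\lambda\|w_\star\|^2+\Big(1+\frac{B^2}{\bar\lambda T}\Big)\frac{\sigma^2\operatorname{Tr}[\Sigma(\Sigma+\bar\lambda)^{-1}]}T.\tag{13}$$

For large $T$, the diagonal of $\Gamma$ has the form $\omega(x_t)^2$, where $\omega$ is deterministic and $1\le\omega^2\le3$. By (10), the off-diagonal part has norm $O_P(T^{-2})$. By the resolvent identity, removing it changes $\alpha$ by $O_P(\gamma^{-1}T^{-3/2})$ in Euclidean norm. It therefore changes $\bar f$ uniformly by $O_P(1/(\gamma T))=o_P(1)$.

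After this removal, the coefficient of $\bar f$ is the ordinary ridge estimator for the features $\bar k(x,\cdot)/\omega(x)$ and the labels $y^0/\omega(x)$. This problem is well specified, with parameter norm at most one. Since $\omega\ge1$, the bound (11) also holds for its effective dimension. Hence (13) is
$$O\Big(\frac1{\gamma T}+\frac1{\gamma i}\Big)=o(1).$$
Since $\omega$ and $d$ are bounded, this and (12) give $\mathcal E(\widehat f_{\lambda_T})=o_P(1)$.

### C.4 The trajectory

Let $\mathbf G$ be the Gram matrix of $G$, and let $\Delta=\Gamma-I$. By (10) and $T\lambda_T/\gamma\to0$, we have $\|\Delta-\eta\mathbf G\|=o_P(1)$.

**The size of the perturbation.** There is a constant $C_1$, depending only on the system, such that with probability tending to one,
$$\|\Delta\psi\|_T\le C_1\eta,\qquad\|\Delta\varepsilon^0\|_T\le C_1\eta.\tag{14}$$
To see this, let $w$ be $\psi$ or $\varepsilon^0$. Its fourth moments are bounded independently of $R$ and $\eta$. For fixed $L$, inequality (2) and the Minkowski and Hölder inequalities give $\mathbb E\|\mathbf G^{\le L}w\|_T^2\le C+o(1)$, with $C$ independent of $L$.

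Apart from $2L$ boundary rows, this squared norm is an average of the type in Lemma A.1(a). It therefore differs from its mean by $o_P(1)$. By Lemma A.1(b),
$$\limsup_T\mathbb P\big(\|\mathbf G^{>L}w\|_T>1\big)\le C\rho^{L/4}.$$
Letting $L\to\infty$ proves (14).

**The feedback term.** The same two estimates apply to $\langle\psi,\mathbf G\varepsilon^0\rangle_T$. The term $\psi(X_s)G(X_s,X_t)\varepsilon_t^0$ is centered if $s\le t$. If $s=t+\ell$, its mean is the integral of $G(x,y)\psi(y)/d(x)$ against $m_\ell$. Hence
$$\langle\psi,\mathbf G\varepsilon^0\rangle_T=\int\frac{G(x,y)\psi(y)}{d(x)}\,m(dx,dy)+o_P(1).$$
The kernel $G$ is a convex combination of the $h_j\otimes h_j$. Moreover, $\psi h_j=g_j$ and $h_j/d=f_j+g_j/R$. By (8), the integral is at least $c_0-\|m\|_{\rm TV}/R$. For $R\ge2\|m\|_{\rm TV}/c_0$, we conclude that
$$\langle\psi,\Delta\varepsilon^0\rangle_T\ge\eta c_0/2-o_P(1).\tag{15}$$

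**The resulting bias.** Let $e=\bar f-f^0$ and $\Omega_T=\{\mathcal E(\widehat f_{\lambda_T})\le M\}$. The remaining estimates are made on $\Omega_T$. By (12),
$$\|de\|_\pi\le\sqrt M+o_P(1),\qquad\|e\|_{\bar\lambda}=O_P(1).\tag{16}$$
Apply Lemma A.1(a) to $\varepsilon_t^0\Psi(X_t)$, $\psi(X_t)\Psi(X_t)$ and $\psi(X_t)\varepsilon_t^0$. Together with (5), (11) and (16), this gives
$$\langle e,\varepsilon^0\rangle_T=o_P(1),\qquad\langle\psi,e\rangle_T=\langle\psi,e\rangle_\pi+o_P(1),\qquad\langle\psi,\varepsilon^0\rangle_T=o_P(1).\tag{17}$$

First take $h=e$ in (3). Since $\Gamma^{-1}=I-\Gamma^{-1}\Delta$ and $\langle e,e+f^0\rangle_{\bar{\mathcal H}}\ge-1/4$, we obtain
$$\langle e,\Gamma^{-1}e\rangle_T\le\langle e,\varepsilon^0\rangle_T-\langle e,\Gamma^{-1}\Delta\varepsilon^0\rangle_T+\bar\lambda/4.$$
Cauchy–Schwarz, (14), (17) and $\Gamma\succeq I/2$ now give
$$\|\Gamma^{-1}e\|_T\le2C_1\eta+o_P(1).\tag{18}$$

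Next take $h=\psi$ in (3). By (12) and $\bar\lambda\to0$, the right-hand side is $o_P(1)$. Expand $\Gamma^{-1}$ as $I-\Delta\Gamma^{-1}$ when it acts on $e$, and as $I-\Delta+\Delta\Gamma^{-1}\Delta$ when it acts on $\varepsilon^0$. Using (17), we find
$$\langle\psi,e\rangle_\pi=-\langle\psi,\Delta\varepsilon^0\rangle_T+\langle\Delta\psi,\Gamma^{-1}\Delta\varepsilon^0\rangle_T+\langle\Delta\psi,\Gamma^{-1}e\rangle_T+o_P(1).$$
Choose $\eta=\min\{1,c_0/(16C_1^2)\}$. By (14), (15) and (18),
$$\langle\psi,e\rangle_\pi\le-\frac{\eta c_0}2+4C_1^2\eta^2+o_P(1)\le-\frac{\eta c_0}4+o_P(1).$$
On the other hand, (9) and (16) give $|\langle\psi,e\rangle_\pi|\le\sqrt M/R+o_P(1)$. Choose
$$R>\max\Big\{1,\ \frac{2\|m\|_{\rm TV}}{c_0},\ \frac{4\sqrt M}{\eta c_0}\Big\}.$$
The two bounds are then incompatible outside an event of vanishing probability. Hence $\mathbb P(\Omega_T)\to0$. $\square$

## D Further proofs

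### D.1 Proof of Proposition 2.3

For (a), we have $\pi\otimes\pi\in\mathcal C$ and $m_\circ\ll\pi\otimes\pi$. The claim follows from Lemma A.4.

For (b), let $\nu_\circ$ be the noise law restricted to $\mathbb R\setminus\{0\}$. Put $Ug(z)=\int g(z+n)\nu_\circ(dn)$, so that $A_\circ g=(Ug)\circ F$.

Since $\pi$ has a density, $g_\xi(x)=e^{i\xi x}$ converges weakly to zero in $L^2(\pi)$ as $|\xi|\to\infty$. If $A_\circ$ is compact, it follows that $|\widehat\nu_\circ(\xi)|=\|A_\circ g_\xi\|_\pi\to0$.

Conversely, suppose that $\widehat\nu_\circ$ vanishes at infinity, and let $(g_j)$ be uniformly bounded. After taking a subsequence and subtracting a bounded function, we may assume that $g_j\to0$ weak-star in $L^\infty(\mathbb R)$. Fix $K$ and let $u_j=g_j\mathbf 1_{[-K,K]}$. The Fourier transforms of the $u_j$ are bounded in $L^2$ and in $L^\infty$, and tend to zero pointwise. Plancherel's theorem gives $Uu_j\to0$ in $L^2(\mathbb R)$.

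Since $F(X_0)$ has a density and the $Uu_j$ are uniformly bounded, $\|A_\circ u_j\|_\pi\to0$. Finally, $\|A_\circ(g_j-u_j)\|_\infty\le CK^{-4}$ by Assumption 2.1(2). Thus $\|A_\circ g_j\|_\pi\to0$. $\square$

### D.2 Proof of Proposition 4.1

The system satisfies Assumption 2.1, and its invariant density is bounded above and below. Let $\kappa_T$ be the normalized cosine sum, so that $\gamma_T=T^{3/4}$. It equals $1$ when $x=y$ and $c$ when $|x-y|=1$. Its mean square is at most $2/N$ when $x-y$ is uniform modulo $2$. The sequence is therefore spiky-smooth, and Theorem 3.2(a) gives the first claim. The Gaussian space is dense in $L^2(\pi)$, so (S2) also holds for $f_\infty$.

Cut the trajectory before every fresh draw. The blocks have the form $(u-1)$, $(u-1,u)$ or $(u)$, with $u$ uniform on $[0,1)$. Except for the initial block, they are i.i.d., and the three types have probabilities proportional to $1-q$, $q$ and $1$.

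Summing over pairs of blocks shows that the entries of $\Gamma$ joining different blocks have expected squared sum $O(T^2/N)=o(1)$. Thus $\|\Gamma-\Gamma'\|=o_P(1)$, where $\Gamma'$ is block diagonal with blocks $(1)$ and $\left(\begin{smallmatrix}1&c\\c&1\end{smallmatrix}\right)$. The vector $v=(\Gamma')^{-1}(y-f_\infty)$ has bounded entries and satisfies the first condition in (6).

The last label of a block is centered and independent of the block. Write $a_0=f_\infty(u-1)$ and $a_1=f_\infty(u)$. The sum of $v_t\Psi(x_t)$ over a complete block is centered provided that
$$-(1-q)a_0+q\,\frac{u-a_0+ca_1}{1-c^2}=0,\qquad-a_1-q\,\frac{a_1+c(u-a_0)}{1-c^2}=0.$$
The stated function $f_\infty$ solves these equations.

The block sums are one-dependent, with second moments at most $C\mathcal N_T$. Apply Doob's inequality separately to the even and the odd blocks. All partial sums over at most $T$ blocks are then $O_P(\sqrt{T\mathcal N_T})=o_P(T)$, uniformly. The first and last blocks contribute at most $C\max_t\|\Psi(x_t)\|$, which obeys the same bound. This is the second condition in (6), and Lemma B.1 applies. $\square$

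### D.3 Proof of Proposition 4.2

For independent transitions, use the construction of Section C.2 with $\eta=0$ and $d=1$. Replace $f^0\otimes f^0+\psi\otimes\psi$ by the kernel $xy$, and omit the condition involving $(X_0,X_\ell)$. The resulting kernel does not depend on $r$, and $x\mapsto rx$ has norm at most one. The argument of Section C.3 applies for every $r$.

Now fix any strictly positive definite kernel. Let $Z_1,Z_2,\dots$ be the successive distinct states of the trajectory, and let $L_1,L_2,\dots$ be their holding times. The $Z_i$ are i.i.d. uniform. The $L_i$ are i.i.d. geometric and independent of the $Z_i$, with
$$\mu(r):=\mathbb E\frac1{L_1}=1-\sum_{l\ge1}\frac{r^l}{l(l+1)}.$$
In particular, $\mu$ is strictly concave.

Let $F_n$ be the estimator $\widehat f_0$ at sample size $\tau_n=L_1+\dots+L_n$. It is the minimum-norm interpolant of the average labels
$$Z_i+\frac{Z_{i+1}-Z_i}{L_i}\quad\text{at }Z_i,\qquad i\le n.$$
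By linearity, $\mathbb E[F_n\mid Z]=U_n+\mu(r)V_n$, where $U_n$ and $V_n$ are functions of $Z=(Z_i)$ that do not depend on $r$.

Given $Z$, the error $Y=F_n-f_\star$ has the form $\bar Y+\sum_i\zeta_iw_i$ in $L^2(\pi)$. The variables $\zeta_i=1/L_i-\mu(r)$ are independent, centered and bounded, with a common variance $s^2>0$. Expanding the powers gives
$$\mathbb E[\|Y\|_\pi^2\mid Z]=\|\bar Y\|_\pi^2+s^2\sum_i\|w_i\|_\pi^2,\qquad
\mathbb E[\|Y\|_\pi^4\mid Z]\le C\Big(\|\bar Y\|_\pi^2+\sum_i\|w_i\|_\pi^2\Big)^2.$$
By the Paley–Zygmund inequality, $\mathbb P(\|Y\|_\pi\ge\|\bar Y\|_\pi/2\mid Z)\ge c_r>0$.

Suppose that $\widehat f_0$ is consistent for $r$, and let $K>1/(1-r)$. The $\tau_n$ are distinct, so for every $\delta>0$,
$$\frac1N\sum_{n\le N}\mathbb P(\|F_n-f_\star\|_\pi>\delta)\le\mathbb P(\tau_N>KN)+\frac1N\sum_{T\le KN}\mathbb P\big(\mathcal E(\widehat f_0)>\delta^2\big)\to0.$$
It follows that the Cesàro averages of $\mathbb P(\|U_n+\mu(r)V_n-r\,\mathrm{id}\|_\pi>2\delta)$ tend to zero.

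Suppose that this holds for three distinct values $r_1,r_2,r_3$. For every $\delta$, there are then an index $n$ and a realization of $Z$ for which all three norms are at most $2\delta$. Choose $(a_1,a_2,a_3)\ne0$ with $\sum_ja_j=\sum_ja_j\mu(r_j)=0$. The corresponding linear combination eliminates $U_n$ and $V_n$, leaving
$$\Big|\sum_ja_jr_j\Big|\,\|\mathrm{id}\|_\pi\le2\delta\sum_j|a_j|.$$
Since $\delta$ is arbitrary, $\sum_ja_jr_j=0$. The three points $(r_j,\mu(r_j))$ are therefore collinear, which contradicts the strict concavity of $\mu$. $\square$
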